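\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Alg}{\mathcal{A}lg}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\be}{\mathbf{e}}

\title{Online Meta-learning Against Long-Term Fair Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fairness-aware online meta-learning applies two standards. (1) The learner, which adapts a primal-dual prior to each task by a gradient step, only has to be fair in the long term. (2) The prior it competes with has to be fair on every task. We ask what happens when that prior may also carry a cumulative unfairness, or \emph{debt}, of up to $B$. For strongly convex losses and $1\le B\ll T$, the smallest debt with which a learner can keep $O(\log T)$ regret in every dimension is $\Theta(B^{4/5}T^{1/5})$. This value is a threshold. If the learner's debt is capped at a level $V\gtrsim B$ that is smaller by a constant factor, the minimax regret jumps to $\Theta(B^2\sqrt T/V^{3/2})$. The upper bounds require a known prior that pays debt back, which for covariance constraints is supplied by the dual parameter. They are attained by solving one convex program per round, although the fair initializations need not form a convex set. The lower bounds hold even for learners that see each task first and then deploy any model. For $B=0$ our debt is $O(1)$, whereas a learner without the dual parameter can be forced to $\Omega(\sqrt T)$.
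\end{abstract}

\section{Introduction}

A lender that adapts its model to each new batch of applicants will not treat two groups exactly alike in every batch. Populations shift, and a model that slightly favors one group this week may favor the other next week. What the lender can promise is that these disparities do not pile up.

Zhao, Chen and Thuraisingham \cite{ffml} formalized this promise as fairness-aware online meta-learning. Their algorithm FFML maintains a primal parameter $\theta$ and a dual parameter $\lambda$, and adapts to each task by a gradient step on the task's Lagrangian. They state $O(\log T)$ regret and $O(\sqrt{T\log T})$ cumulative violation. The comparator in their analysis satisfies the constraints after adaptation to \emph{every} task. Yet the leader that defines FFML is chosen among initializations that only satisfy the summed constraints. The two classes can be far apart: a single unusual task removes a good initialization from the first, and the first may be empty.

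It is therefore natural to ask: \emph{if some prior is accurate and never accumulates more than $B$ units of unfairness, how much must a meta-learner accumulate in order to be as accurate?} One might expect about $B$, or one of the square-root rates that are common under long-term constraints. The answer is $B^{4/5}T^{1/5}$.

To prove this we introduce an algorithm, \emph{follow-the-indebted-leader} (FIL). It tracks the debt of every candidate prior and follows the candidate against which the learner is doing worst, counting both loss and debt. The main contributions are as follows.
\begin{itemize}
\item FIL has $O(\log T)$ regret and $O(1+B^{4/5}T^{1/5})$ debt against the best initialization whose debt stays within $B$. Tasks are adversarial, the bounds do not depend on the dimension, and adaptation may be nonlinear. For least-squares adaptation FIL also competes with the best primal-dual \emph{pair}, at a further factor $(\log T)^{1/5}$ in the debt.
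\item We prove matching lower bounds, and determine the minimax regret up to constants on both sides of the threshold. Seeing each task in advance does not move the threshold.
\item We show that the dual prior is necessary. Without it the debt can be $\Omega(\sqrt T)$ already for $B=0$, whatever the regret.
\end{itemize}

\section{Related Work}

\textbf{Fairness-aware meta-learning.} Finn et al.\ \cite{ftml} obtained logarithmic regret for online meta-learning with a small inner stepsize. Primal-dual priors were proposed for offline fair meta-learning in \cite{pdfm}, brought online in \cite{ffml}, and extended to changing environments in \cite{saoml}. We take the base learner and the covariance constraint from this line of work, and use none of its theorems.

\textbf{Online convex optimization with long-term constraints.} With adversarial constraints, sublinear regret and violation are impossible against a comparator that is feasible only in total \cite{mty}. Most work therefore assumes a comparator that is feasible in every round, which is our case $B=0$. Under Slater's condition both quantities can be $O(\sqrt T)$ \cite{neely}. For strongly convex losses, $O(\log T)$ regret and $O(\sqrt{T\log T})$ violation are achievable without that condition, even when violations cannot cancel \cite{guo,sv}. The recent papers \cite{sarkar,aggarwal} keep per-round feasibility.

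\textbf{Stronger benchmarks} are the closest earlier work. Liakopoulos et al.\ \cite{cold} compete with points that are feasible over every window of length $K$. For convex losses their regret and violation bounds balance at $O(K^{1/3}T^{2/3})$. Sinha and Vaze \cite{sv} study such windows without losses. Braverman et al.\ \cite{emd} compete with strategies whose spending is close to even in earth mover's distance. For bandits with one resource and a null action, this gives $\tilde O(\sqrt{KT})$ regret against the window benchmark. None of these regret bounds falls below $\sqrt T$. A window-feasible point has debt at most $K$. Hence, given strong convexity and a known strictly feasible point, our result with no adaptation yields $O(\log T)$ regret and $O(K^{4/5}T^{1/5})$ violation against that benchmark. Our lower bound concerns the larger class of all comparators with bounded debt.

\textbf{Techniques.} One-sided debt is Lindley's recursion, and bounding it is the burstiness condition of Cruz \cite{cruz}. It is used to measure the learner's violation in \cite{sv,aggarwal}. Adding a function of the debt to the regret is the drift-plus-penalty method \cite{neely,sv}. We also borrow quadratic surrogates and the log-determinant argument from \cite{hak}, polynomial potentials from \cite{cbl}, and the idea of a recovery phase from \cite{castiglioni}. Lemma \ref{lem:work} is a work-function argument in the style of \cite{kp}, and martingale prices appear in the lower bound of \cite{emd}. The ingredient that we believe is new is a potential that depends on the comparator's own debt history, in a way that makes it concave in the comparator.

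\section{Preliminaries}

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean or operator norm, $\|v\|_H^2=v^\top Hv$, and $a_+=\max\{a,0\}$. The number of tasks $T\ge2$ is known. Each of the $m$ fairness constraints is either \emph{signed} or \emph{one-sided}. The map $\Pi:\R^m\to\R^m$ keeps the signed coordinates and takes the positive part of the one-sided ones. It is the projection onto the cone $\mathcal C=\Pi(\R^m)$. We put $|u|_\circ=\|\Pi(u)\|_1$, a positively homogeneous and subadditive function. Finally, $\mathcal C_B=\mathcal C\cap[-B,B]^m$.

\subsection{Fairness-Aware Constraints}
For a linear model $x\in\R^d$, the decision boundary covariance (DBC) \cite{zafar} on task $t$ is $a_t^\top x$, where $a_t$ is the covariance between the features and the protected attribute. We allow any constraint function $g_t:\R^d\to\R^m$ whose signed coordinates are affine and whose one-sided coordinates are convex. The two main examples are
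\[
\text{signed DBC: } g_t(x)=a_t^\top x,\qquad\quad \text{absolute DBC (one-sided): } g_t(x)=|a_t^\top x|-\epsilon .
\]
The second is the constraint of \cite{ffml}.

\begin{definition}[Debt]
The debt of a sequence of models $x_1,x_2,\dots$ is given by $Q_0=0$ and $Q_t=\Pi(Q_{t-1}+g_t(x_t))$.
\end{definition}

In a signed coordinate, $Q_t$ is the cumulative constraint value. In a one-sided coordinate, it is the largest cumulative value over a possibly empty interval ending at $t$. In both cases it bounds the long-term violation $\sum_{s\le t}g_{s,i}(x_s)$.

\subsection{Settings and Problem Formulation}
The support set of task $t$ gives a loss $\hat f_t$ and a matrix $\hat A_t\in\R^{m\times d}$ of covariance vectors. Its validation set gives $f_t$ and $g_t$. The base learner takes one gradient step on the support Lagrangian:
\begin{equation}\label{eq:base}
\Alg_t(\theta,\lambda)=\theta-\eta\big(\nabla\hat f_t(\theta)+\hat A_t^\top\lambda\big).
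\end{equation}
Here $\eta\ge0$, and $\lambda_i\in\R$ is the difference of the multipliers for the upper and lower limits on the $i$-th covariance. The learner commits to a pair, an adversary chooses the task, and the adapted model $x_t$ is deployed.

Comparators range over a compact convex set $\Z$ that lies in the ball of radius $R\ge1$ about the origin. We consider two classes:
\begin{itemize}
\item \emph{initializations}, where $z=\theta$ and $\Alg_t(z)$ means $\Alg_t(\theta,0)$;
\item \emph{pairs}, where $z=(\theta,\lambda)$.
\end{itemize}
A comparator $z$ is \emph{$B$-fair} if the debt of the sequence $\Alg_t(z)$ stays in $\mathcal C_B$ for all $t\le T$. Given $B$, the goal is to keep $\max_t\|Q_t\|$ small while controlling
\[
\Reg_T(z)=\sum_{t=1}^T\big\{f_t(x_t)-f_t(\Alg_t(z))\big\}
\]
for all $B$-fair $z$. To cover the other comparators too, define the \emph{excess}
\[
\mathcal E_B(z)=\min\Big\{\sum_{t=1}^T\big|p_{t-1}+g_t(\Alg_t(z))-p_t\big|_\circ\;:\;p_0=0,\ p_1,\dots,p_T\in\mathcal C_B\Big\}.
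\]
This is the least amount that must be written off to keep the debt of $z$ within $B$. It vanishes for $B$-fair $z$, as one sees by taking $p_t$ to be the debt of $z$.

\textbf{Remarks.} If $\hat f_t$ is not quadratic, then $g_t\circ\Alg_t$ is in general not convex, even for signed DBC. The problem is thus not an instance of constrained online convex optimization. As in \cite{ffml}, violations on different tasks may cancel.

\section{Methodology}

Each round of FIL has three steps.
\begin{itemize}
\item \textbf{Step 1}: Compute a leader $z_t\in\Z$ by maximizing a potential.
\item \textbf{Step 2}: Commit to $z_t$, unless the debt is being repaid.
\item \textbf{Step 3}: Observe the task, linearize it at $z_t$, and update the debts of all candidates.
\end{itemize}

\subsection{Follow the Indebted Leader (FIL)}
Let $\mu$ be the strong convexity modulus of the losses and $\mu_0=\mu/8$. Put $\bar x_t=\Alg_t(z_t)$, and let $J_t$ be the Jacobian of $z\mapsto\Alg_t(z)$ at $z_t$. The surrogates of task $t$ are
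\begin{align*}
\tilde f_t(z)&=\langle\nabla f_t(\bar x_t),J_t(z-z_t)\rangle+\tfrac{\mu_0}{2}\|J_t(z-z_t)\|^2,\\
\tilde g_t(z)&=g_t(\bar x_t)+\nabla g_t(\bar x_t)J_t(z-z_t),
\end{align*}
where the rows of $\nabla g_t$ are subgradients. Each candidate has a clipped debt and a total write-off. They start at $q_0=0$ and $o_0=0$, and follow
\begin{equation}\label{eq:clip}
\begin{aligned}
q_t(z)&=\mathrm{Proj}_{\mathcal C_B}\big(q_{t-1}(z)+\tilde g_t(z)\big),\\
o_t(z)&=o_{t-1}(z)+\big|q_{t-1}(z)+\tilde g_t(z)-q_t(z)\big|_\circ .
\end{aligned}
\end{equation}
We measure time by how far a task can move these debts, relative to the curvature collected so far:
\[
H_t=5I+\sum_{s\le t}J_s^\top J_s,\qquad \ell_t=\|J_tH_{t-1}^{-1}J_t^\top\|,\qquad \sigma_t=\sum_{s\le t}\sqrt{\ell_s}.
\]
Let $L_T=4(1+\log T)+2m\log(1+T)$, and set
\begin{equation}\label{eq:sigma}
\sigma=4\sqrt T\ \text{ for initializations},\qquad \sigma=\sqrt{TL_T}\ \text{ for pairs}.
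\end{equation}
Lemma \ref{lem:lev} shows that $\sigma_T\le\sigma$.

A first attempt at a potential adds a multiple of $\|\Pi(Q_t-q_t(z))\|^2$ to the regret against $z$. Playing $z$ does not increase this term, apart from write-offs. But the term can be far more convex in $z$ than the regret is concave, so the maximizer is unstable.

The remedy is that two candidates whose debts differ now must also have had different debts in the recent past. A bonus for small \emph{past} debts is therefore concave in the directions where concavity is needed. For a target debt $V$, a nonincreasing kernel $\omega\ge0$, and $W(r)=\int_0^r\omega$, define
\begin{align}
w_{s,t}&=W(\sigma_t-\sigma_{s-1})-W(\sigma_t-\sigma_s),\nonumber\\
y_t(z)&=\frac{\|\Pi(Q_t-q_t(z))\|^2}{V^2}+\sum_{s=1}^tw_{s,t}\big(mB^2-\|q_s(z)\|^2\big)+h_t,\label{eq:y}\\
\Phi_t(z)&=V\,\big(y_t(z)_+\big)^6,\qquad
\Upsilon_t(z)=12Y^5\Big(\Gamma\,o_t(z)+VB\sum_{s=1}^tw_{s,t}\,o_s(z)\Big),\nonumber\\
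P_t(z)&=\Phi_t(z)-\Upsilon_t(z)-\sum_{s=1}^t\tilde f_s(z)-\frac{5\mu_0}{2}\|z\|^2.\label{eq:P}
\end{align}
The term $\Upsilon_t$ charges each candidate for its write-offs. The kernel, the offset $h_t$ and the constants are specified next.

\subsection{An Efficient Algorithm}
Let $z^\nu$ and $\kappa$ be the repayment pairs and the repayment rate of Assumption \ref{a:repay} below. Set
\[
\Gamma=\frac{12R}{\kappa},\quad Y=\Gamma^2+2,\quad M=300\Gamma^2,\quad \tau=\sqrt{\frac{\mu_0V}{4MY^4}},\quad \xi=\frac{MmB^2\sigma}{V^2\tau}.
\]
We require $V\ge\max\{1/\kappa,\sqrt{40Mm}\,B\}$. The target is \emph{loose} if $\xi\le10^{-3}$ and \emph{tight} otherwise, and we choose
\begin{align*}
\text{loose:}\quad&\omega(u)=\frac{M}{V^2\sqrt{\tau\max\{\tau,u\}}},&&h_t=-mB^2\omega(0)\,\sigma_t;\\
\text{tight:}\quad&\omega(u)=\frac{M}{V^2\tau}\,\mathbf 1\{u\le\tau\},&&h_t=1.
\end{align*}
For a loose target, the falling offset pays for the bonus out of the learner's debt allowance. For a tight target, the bonus is paid for in regret.

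\begin{algorithm}[h]
\caption{The FIL Algorithm}\label{alg:fil}
\begin{algorithmic}[1]
\State $Q_0\gets0$; mode $\gets$ \textsc{follow}
\For{$t=1,\dots,T$}
\State $z_t\gets\arg\max_{z\in\Z}P_{t-1}(z)$
\State In mode \textsc{follow}, commit to $z_t$. In mode \textsc{repay}, commit to $z^\nu$ with $\nu=Q_{t-1}/\|Q_{t-1}\|$.
\State Receive task $t$, deploy the adapted model $x_t$, and update $Q_t$ and $P_t$.
\State If $\|Q_t\|>(\Gamma-2)V$, set mode $\gets$ \textsc{repay}. If $\|Q_t\|\le V$, set mode $\gets$ \textsc{follow}.
\EndFor
\end{algorithmic}
\end{algorithm}

Evaluating $P_t$ takes one pass over the stored tasks. By Theorem \ref{thm:concave}, line 3 is a convex program.

\section{Analysis}

We make three assumptions. The unit bounds in the first are a normalization.

\begin{assumption}[Losses and constraints]\label{a:loss}
On a convex set that contains all models $\Alg_t(z)$ with $z\in\Z$ and all models $\Alg_t(z^\nu)$, each $f_t$ is $\mu$-strongly convex with values in $[0,1]$, and $\|\nabla f_t\|$, $\|g_t\|$ and $\|\nabla g_t\|$ are at most $1$.
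\end{assumption}

\begin{assumption}[Base learner]\label{a:base}
Each $\hat f_t$ has a $\rho$-Lipschitz Hessian with $0\preceq\eta\nabla^2\hat f_t\preceq\frac12I$, and $\eta\|\hat A_t\|\le2$. For initializations, $\eta\rho\le c_0$, where $c_0>0$ depends only on $\mu,\kappa,R,m$ and is given in Eq.\,\eqref{eq:c0}. For pairs, $\rho=0$.
\end{assumption}

\begin{assumption}[Repayment]\label{a:repay}
There is $\kappa\in(0,1]$ such that, for every unit vector $\nu\in\mathcal C$, the learner knows a pair $z^\nu$ with $\langle\nu,g_t(\Alg_t(z^\nu))\rangle\le-\kappa$ for all $t$.
\end{assumption}

Assumption \ref{a:base} is a stepsize condition of the kind used in \cite{ftml,ffml}, and covers the logistic loss. Assumption \ref{a:repay} is not made in \cite{ffml}, but the base learner supplies it in both examples. Suppose that $\|\nabla\hat f_t(0)\|\le G$.
\begin{itemize}
\item For signed DBC, $g_t(x)=A_tx$, suppose that $\eta>0$ and that the support and validation covariances are aligned: $\nu^\top A_t\hat A_t^\top\nu\ge\alpha_0>0$ for all unit $\nu$. The pair $z^\nu=(0,\Lambda\nu)$ gives $\langle\nu,g_t\rangle\le\eta(G-\Lambda\alpha_0)$, which is negative for $\Lambda>G/\alpha_0$.
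\item For absolute DBC, the pair $(0,0)$ works with $\kappa=\epsilon/2$ whenever $\eta G\le\epsilon/2$.
\end{itemize}
When $\eta=0$ and all constraints are one-sided, any known Slater point will do.

We first show that the leader is well defined and stable.

\begin{theorem}\label{thm:concave}
Under Assumptions \ref{a:loss}--\ref{a:repay}, Algorithm \ref{alg:fil} has $\|Q_t\|\le(\Gamma-1)V$ for all $t$. Moreover, for all $z,z'\in\Z$ and $\alpha\in[0,1]$,
\[
P_t\big((1-\alpha)z+\alpha z'\big)\ge(1-\alpha)P_t(z)+\alpha P_t(z')+\frac{\mu_0}{4}\alpha(1-\alpha)\|z'-z\|_{H_t}^2 .
\]
\end{theorem}

The main guarantee follows from this concavity.

\begin{theorem}\label{thm:upper}
Under Assumptions \ref{a:loss}--\ref{a:repay} there is a constant $C$, depending only on $\mu,\kappa,R,m$, with the following property. For $B\ge0$ and $V\ge C(1+B)$, Algorithm \ref{alg:fil} has $\max_t\|Q_t\|\le CV$ and
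\[
\Reg_T(z)\le C\Big(\log T+\mathcal E_B(z)+\frac{B^2\sigma}{V^{3/2}}\Big)\qquad\text{for all }z\in\Z,
\]
with $\sigma$ as in Eq.\,\eqref{eq:sigma}. If also $V\ge CB^{4/5}\sigma^{2/5}$, the last term can be deleted.
\end{theorem}

The lower bounds use \emph{quadratic tasks}, in which $m=1$, $f_t(x)=\hat f_t(x)=\frac12\|x-c_t\|^2$, and $\hat A_t=a_t^\top$. Comparators are initializations of norm at most $2$. We fix either signed DBC with $\eta\in(0,\frac12]$, or absolute DBC with $\epsilon\in(0,1]$ and $\eta\in[0,\frac12]$. Once $f_t$ and $g_t$ are divided by an absolute constant, all the tasks we construct satisfy Assumptions \ref{a:loss}--\ref{a:repay}, with $\mu,\kappa,R$ independent of $T,B,V,d$. Learners may be randomized, and their choices are bounded.

\begin{theorem}\label{thm:lower}
There is $c>0$, depending at most on $\epsilon$, such that the following holds. Let $\max\{1,B\}\le V\le cB^{4/5}T^{1/5}$ and $d\ge1+\sqrt{T/V}$. Allow the learner to see task $t$ and then deploy any model $x_t$.
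\begin{enumerate}
\item[(a)] There is a random sequence of quadratic tasks, independent of the learner, with a $B$-fair initialization $\theta^*$, on which $\max_t\E|Q_t|\le V$ implies $\E\,\Reg_T(\theta^*)\ge cB^2\sqrt T/V^{3/2}$.
\item[(b)] There is another such sequence on which $\E\big(\sum_{t\le T}g_t(x_t)\big)_+\le V$ implies $\E\,\Reg_T(\theta^*)\ge cV$.
\end{enumerate}
\end{theorem}

\begin{proposition}\label{prop:dual}
Consider learners that commit to a pair before each task, and sequences of quadratic tasks that admit a $0$-fair initialization.
\begin{enumerate}
\item[(a)] If $d\ge2$, every learner has expected regret $\Omega(\log T)$ against a $0$-fair initialization on some sequence.
\item[(b)] For signed DBC and $d\ge T+1$, every learner that always uses $\lambda=0$ has $\E Q_T\ge\eta\sqrt T$ on some sequence.
\end{enumerate}
\end{proposition}

\noindent\textbf{Regret Discussion.} Let $V^*=B^{4/5}T^{1/5}$. Let $\mathcal R(V)$ be the minimax regret against $B$-fair initializations when the learner's debt is capped at $V$. The worst case is over all dimensions and all tasks that satisfy our assumptions, with constants that admit the quadratic tasks. Rescaling $V$ in Theorem \ref{thm:upper} and combining it with the lower bounds gives, for suitable constants and all $V\ge C(1+B)$,
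\[
\mathcal R(V)=\begin{cases}\Theta(\log T),&V\ge CV^*,\\[2pt]
\Theta\big(\log T+B^2\sqrt T/V^{3/2}\big),&V\le cV^*.\end{cases}
\]
The second expression is at least of order $V^*$. For $B\ge1$, a constant factor in the debt cap thus separates logarithmic from polynomial regret. If the comparator receives the allowance $T^\gamma$ that \cite{ffml} grants the learner, with $0<\gamma<1$, the learner needs order $T^{(1+4\gamma)/5}$. By Theorem \ref{thm:lower}(b), this remains true when its violation is checked only at time $T$.

The exponent has a short explanation. Split time into $k$ blocks, and in each block hide one coordinate of the comparator, of size $Bk/T$. The debt of the best forecast of the comparator then performs a random walk of size $B\sqrt k$. By strong convexity that forecast has a loss advantage of order $Tk(Bk/T)^2$, which it can spend on cancelling the walk. The two quantities balance at $k=(T/B)^{2/5}$, where both equal $V^*$. Complete proofs are in Appendices \ref{app:concave}--\ref{app:prop}.

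\section{Conclusion and Future Work}

We determined the cost of competing with priors that are fair only in the long term. Logarithmic regret survives at a debt of order $B^{4/5}T^{1/5}$, and one gradient step from a primal-dual pair achieves this as well as any learner that sees the task. Our constants are large and have not been optimized, and we report no experiments. At the threshold the lower bound uses dimension of order $(T/B)^{2/5}$, and we do not determine the rate in smaller dimension. It would also be interesting to compete with the best pair under non-quadratic adaptation, and to remove the logarithmic factor for pairs.

\appendix

\section{Proof of Theorem \ref{thm:concave}}\label{app:concave}

We begin with two lemmas. The first bounds the clock $\sigma_t$. The second says that clipping is the cheapest way to write debt off.

\begin{lemma}\label{lem:lev}
$\sum_{t\le T}\ell_t\le L_T$ and $\sigma_T\le\sigma$.
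\end{lemma}
\begin{proof}
The $\theta$-block $J_t^\theta=I-\eta\nabla^2\hat f_t$ of $J_t$ lies between $\frac12I$ and $I$. Hence the $\theta\theta$-block of $H_{t-1}$ satisfies $H_{t-1}^\theta\succeq\frac t4I$, and $X_t=J_t^\theta(H_{t-1}^\theta)^{-1}J_t^\theta$ has norm at most $4/t$. For initializations $\ell_t=\|X_t\|$, and both claims follow.

For pairs, block inversion gives $J_tH_{t-1}^{-1}J_t^\top=X_t+Z_t$ with $Z_t\succeq0$. Since $\|J_t\|^2\le5$, we have $X_t+Z_t\preceq I$. Let $\Sigma_t$ be the $m\times m$ Schur complement of $H_t^\theta$ in $H_t$, so that $\det H_t=\det H_t^\theta\det\Sigma_t$. By the matrix determinant lemma and the concavity of $\log\det$,
\[
\log\frac{\det\Sigma_t}{\det\Sigma_{t-1}}=\log\frac{\det(I+X_t+Z_t)}{\det(I+X_t)}\ge\mathrm{tr}\big((I+X_t+Z_t)^{-1}Z_t\big)\ge\tfrac12\|Z_t\|.
\]
As $\Sigma_0=5I$ and $\Sigma_T\preceq(5+4T)I$, we get $\sum_t\|Z_t\|\le2m\log(1+T)$. This proves the first claim, and Cauchy--Schwarz gives the second.
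\end{proof}

\begin{lemma}\label{lem:work}
For every $z$ and every sequence $p_0=0$, $p_1,\dots,p_t\in\mathcal C_B$,
\[
o_t(z)+|q_t(z)-p_t|_\circ\le\sum_{s\le t}|p_{s-1}+\tilde g_s(z)-p_s|_\circ .
\]
\end{lemma}
\begin{proof}
Drop the argument $z$ and let $u=q_{s-1}+\tilde g_s$. Since $\mathcal C_B$ is a box, each coordinate of $q_s$ lies between those of $u$ and $p_s$. Therefore
\[
|u-q_s|_\circ+|q_s-p_s|_\circ=|u-p_s|_\circ\le|q_{s-1}-p_{s-1}|_\circ+|p_{s-1}+\tilde g_s-p_s|_\circ .
\]
Sum over $s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:concave}]
\emph{The debt.} A follow round starts with $\|Q_{t-1}\|\le(\Gamma-2)V$ and adds at most $1\le V$. A repay round starts with $\|Q_{t-1}\|>V\ge1/\kappa$, so
\begin{equation}\label{eq:repay}
\|Q_t\|^2\le\|Q_{t-1}\|^2-2\kappa\|Q_{t-1}\|+1\le(\|Q_{t-1}\|-\kappa/2)^2 .
\end{equation}
Hence $\|Q_t\|\le(\Gamma-1)V$ throughout.

\emph{Bounds on the parameters.} Let $\beta=mB^2W(\sigma)$. For a loose target, $W(\sigma)\le2MV^{-2}\sqrt{\sigma/\tau}$, and so
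\begin{equation}\label{eq:beta}
\beta\le2\xi\sqrt{\tau/\sigma},\qquad \beta W(\sigma)\le4M\xi/V^2 .
\end{equation}
For a tight target, $W(\sigma)\le M/V^2$, and so $\beta\le1/40$. In both cases
\begin{equation}\label{eq:price}
VB\,W(\sigma)\le\sqrt M .
\end{equation}
Every $q\in\mathcal C_B$ has $\|q\|^2\le mB^2\le V^2$, so $\|\Pi(Q_t-q)\|\le\Gamma V$. The weights $w_{s,t}$ sum to $W(\sigma_t)\le\omega(0)\sigma_t$. Thus the last two terms of Eq.\,\eqref{eq:y} together lie in $[-\xi,0]$ for a loose target and in $[1,2]$ for a tight one. Consequently
\begin{equation}\label{eq:yrange}
\frac{\|\Pi(Q_t-q_t)\|^2}{V^2}-1\le y_t\le\frac{\|\Pi(Q_t-q_t)\|^2}{V^2}+2\le Y,
\end{equation}
and $y_t\ge1$ for a tight target. These bounds hold with arbitrary points of $\mathcal C_B$ in place of the $q_s$. On $(-\infty,Y]$, the map $y\mapsto V(y_+)^6$ is nondecreasing and $6VY^5$-Lipschitz.

\emph{Passing to chords.} Fix $t,z,z'$. Write $z_\alpha=(1-\alpha)z+\alpha z'$ and $N=\|z'-z\|_{H_t}$, and put
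\[
e_s=q_s(z')-q_s(z),\quad p_s=q_s(z)+\alpha e_s,\quad \Delta_s=(1-\alpha)o_s(z)+\alpha o_s(z')-o_s(z_\alpha).
\]
Apply Lemma \ref{lem:work} at $z_\alpha$, up to time $s$, to the sequence $p$. The surrogates $\tilde g$ are affine and $|\cdot|_\circ$ is convex, so the right-hand side is at most $(1-\alpha)o_s(z)+\alpha o_s(z')$. Hence $|q_s(z_\alpha)-p_s|_\circ\le\Delta_s$. Comparing coordinate by coordinate, and recalling that one-sided coordinates of points of $\mathcal C_B$ are nonnegative, we obtain
\[
\|\Pi(Q_t-p_t)\|\le\|\Pi(Q_t-q_t(z_\alpha))\|+\Delta_t,\qquad \|q_s(z_\alpha)\|^2\le\|p_s\|^2+2B\Delta_s .
\]
Let $y(\alpha)$ be the expression \eqref{eq:y} with $p_s$ in place of $q_s(z)$, and let $\phi(\alpha)=V(y(\alpha)_+)^6$. The last display gives $y_t(z_\alpha)\ge y(\alpha)-\frac{2\Gamma}{V}\Delta_t-2B\sum_sw_{s,t}\Delta_s$. By the Lipschitz bound and the definition of $\Upsilon_t$,
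\begin{equation}\label{eq:chord}
\Phi_t(z_\alpha)-\Upsilon_t(z_\alpha)\ge\phi(\alpha)-(1-\alpha)\Upsilon_t(z)-\alpha\Upsilon_t(z').
\end{equation}
Also $\phi(0)=\Phi_t(z)$ and $\phi(1)=\Phi_t(z')$.

\emph{Past debts control the present one.} Projections are nonexpansive, so
\[
\|e_s\|\le\|e_{s-1}\|+\|J_s(z'-z)\|\le\|e_{s-1}\|+\sqrt{\ell_s}\,N .
\]
Thus $\|e_s\|\le\sigma_sN$ and $\|e_t\|\le\|e_s\|+(\sigma_t-\sigma_s)N$. With $E=\sum_sw_{s,t}\|e_s\|^2$, we claim that
\begin{equation}\label{eq:avg}
\|e_t\|^2\le\frac{2E}{W(r)}+2r^2N^2\qquad\text{for every }r>0 .
\end{equation}
This is immediate if $r\ge\sigma_t$. Otherwise, for $u\in[0,r)$ choose $s$ with $\sigma_t-u\in(\sigma_{s-1},\sigma_s]$. Then $\|e_t\|^2\le2\|e_s\|^2+2r^2N^2$, and integrating against $\omega(u)\,du$ gives \eqref{eq:avg}.

\emph{The curvature of $\phi$.} The function $y(\alpha)$ is continuously differentiable and piecewise quadratic. Differentiation and Cauchy--Schwarz give
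\[
y''\le\frac{2\|e_t\|^2}{V^2}-2E,\qquad (y')^2\le\frac{8\Gamma^2\|e_t\|^2}{V^2}+8\beta E .
\]
Where $y\le0$ we have $\phi''=0$. Where $y>0$, since $12Y+240\Gamma^2\le M$,
\begin{equation}\label{eq:second}
\phi''=Vy^4\big(6yy''+30(y')^2\big)\le Vy^4\Big[\frac{M}{V^2}\|e_t\|^2-(12y-240\beta)E\Big].
\end{equation}

Suppose first that $y\ge40\beta$, which always holds for a tight target. Take $r=\tau\max\{1,y^{-2}\}$, which equals $\tau$ for a tight target. For either kernel, $W(r)\ge r\omega(r)\ge M/(V^2y)$. By \eqref{eq:avg}, the bracket in \eqref{eq:second} is at most $2yE+2Mr^2N^2/V^2-6yE$. Since $y^4r^2\le Y^4\tau^2$, we get $\phi''\le2MY^4\tau^2N^2/V$.

Suppose next that $0<y<40\beta$, so that the target is loose. We use $\|e_t\|\le\sigma N$ and $E\le W(\sigma)\sigma^2N^2$. By \eqref{eq:beta}, the bracket is at most $(1+960\xi)M\sigma^2N^2/V^2$, and $y^4\le(80\xi)^4\tau^2/\sigma^2$. As $\xi\le10^{-3}$, we get $\phi''\le2M\tau^2N^2/V$.

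By the choice of $\tau$, in all cases $\phi''\le\mu_0N^2/2$, apart from finitely many points. Since $\phi'$ is continuous,
\[
\phi(\alpha)\ge(1-\alpha)\phi(0)+\alpha\phi(1)-\frac{\mu_0}{4}\alpha(1-\alpha)N^2 .
\]
The last two terms of Eq.\,\eqref{eq:P} form a quadratic with Hessian $-\mu_0H_t$, which exceeds its chord by $\frac{\mu_0}{2}\alpha(1-\alpha)N^2$. Adding it to \eqref{eq:chord} completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

\begin{proof}
Write $P_t^*=\max_\Z P_t$ and $n_t(z)=\|J_t(z-z_t)\|$, so that $n_t(z)\le5R$. Summation by parts gives
\[
\sum_{s\le t}w_{s,t}\,o_s=\sum_{s\le t}(o_s-o_{s-1})\,W(\sigma_t-\sigma_{s-1}),
\]
which is nondecreasing in $t$ and at most $W(\sigma)o_t$. Together with \eqref{eq:price}, this yields
\begin{equation}\label{eq:ups}
\Upsilon_t-\Upsilon_{t-1}\ge12\Gamma Y^5(o_t-o_{t-1}),\qquad \Upsilon_T\le C_1o_T,
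\end{equation}
where $C_1=12Y^5(\Gamma+\sqrt M)$. The constant in Assumption \ref{a:base} is
\begin{equation}\label{eq:c0}
c_0=\min\Big\{\frac1{20R},\ \frac{\mu}{32(1+mC_1)}\Big\}.
\end{equation}

\emph{Follow rounds.} Here $x_t=\bar x_t$. Since $q_t(z)\in\mathcal C$, we have $\Pi(Q_t-q_t)=\Pi(Q_{t-1}+g_t(\bar x_t)-q_t)$. The argument of $\Pi$ on the right equals
\[
(Q_{t-1}-q_{t-1})+\big(g_t(\bar x_t)-\tilde g_t(z)\big)+\big(q_{t-1}+\tilde g_t(z)-q_t\big).
\]
The function $\|\Pi(\cdot)\|$ is subadditive, so
\[
\|\Pi(Q_t-q_t)\|\le\|\Pi(Q_{t-1}-q_{t-1})\|+n_t+(o_t-o_{t-1}).
\]
Because $\omega$ is nonincreasing, $w_{s,t}\le w_{s,t-1}$ for $s<t$. The sum in Eq.\,\eqref{eq:y} therefore grows by at most $mB^2w_{t,t}\le mB^2\omega(0)\sqrt{\ell_t}$. For a loose target the offset cancels this growth, and we put $\iota_t=0$. For a tight target we put $\iota_t=mB^2\omega(0)\sqrt{\ell_t}$. In both cases
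\[
y_t\le y_{t-1}+\frac{2\Gamma}{V}(n_t+o_t-o_{t-1})+\iota_t .
\]
Let $C_2=1+12\Gamma Y^5$. Using \eqref{eq:ups} and $-\tilde f_t\le n_t$, we obtain
\[
P_t(z)\le P_{t-1}(z)+C_2\,n_t(z)+6VY^5\iota_t .
\]
Theorem \ref{thm:concave}, applied at the maximizer $z_t$ with $\alpha\to0$, gives $P_{t-1}(z)\le P_{t-1}^*-\frac{\mu_0}{4}\|z-z_t\|_{H_{t-1}}^2$. Also $n_t(z)\le\sqrt{\ell_t}\,\|z-z_t\|_{H_{t-1}}$. Maximizing over $z$,
\begin{equation}\label{eq:follow}
P_t^*\le P_{t-1}^*+\frac{C_2^2\ell_t}{\mu_0}+6VY^5\iota_t .
\end{equation}

\emph{Repay rounds.} Let $a+1,\dots,b$ be a maximal run of repay rounds. By \eqref{eq:repay}, $b-a\le2\Gamma V/\kappa$. Hence, for every $z$,
\[
\sum_{t=a+1}^b\big(1-\tilde f_t(z)\big)\le6R(b-a)\le\Gamma^2V .
\]
At the start of the run, $\|\Pi(Q_a-q_a(z))\|\ge(\Gamma-3)V$. Since $\Gamma\ge12$, Eq.\,\eqref{eq:yrange} gives $y_a(z)\ge\Gamma$ and $\Phi_a(z)\ge\Gamma^6V$. If the run ends with $\|Q_b\|\le V$, then $y_b(z)\le6$ and $\Phi_b(z)\le6^6V$. Now $\Gamma^6\ge6^6+\Gamma^2$ and $\Upsilon_t$ is nondecreasing, so
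\[
P_b(z)+(b-a)\le P_a(z)\qquad\text{for every }z .
\]
If instead the run is cut off at $b=T$, the same inequality holds with $P_T-\Phi_T$ in place of $P_b$.

Let $T_{\rm rep}$ be the number of repay rounds. Chaining these inequalities with \eqref{eq:follow}, and using $\Phi_T\ge0$, gives for every $z$
\begin{equation}\label{eq:total}
T_{\rm rep}+P_T(z)-\Phi_T(z)\le\frac{C_2^2L_T}{\mu_0}+P_0^*+6VY^5\sum_t\iota_t=:U .
\end{equation}
For a loose target, $P_0^*\le0$ and $U=O(\log T)$. For a tight target, $P_0^*\le V\le10^3V\xi$ and $\sum_t\iota_t\le\xi$, so $U=O(\log T+V\xi)$. The quantity $\xi$ is a constant multiple of $B^2\sigma/V^{5/2}$. Hence $V\xi=O(B^2\sigma/V^{3/2})$, and the target is loose once $V\ge CB^{4/5}\sigma^{2/5}$.

\emph{Removing the linearization.} We claim that
\[
\|\Alg_t(z)-\bar x_t-J_t(z-z_t)\|\le2c_0\,n_t(z)^2\le\tfrac12n_t(z).
\]
For pairs the left side is zero. For initializations it is at most $\frac{\eta\rho}{2}\|z-z_t\|^2$, and $\|z-z_t\|\le2n_t(z)$. The second inequality follows from $n_t\le5R$ and \eqref{eq:c0}.

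In particular $\|\Alg_t(z)-\bar x_t\|\ge n_t/2$, and strong convexity gives
\[
f_t(\bar x_t)-f_t(\Alg_t(z))\le-\tilde f_t(z)-\Big(\frac{\mu}{16}-2c_0\Big)n_t^2 .
\]
Each coordinate of $g_t$ is affine if signed and convex if one-sided, so $|\tilde g_t(z)-g_t(\Alg_t(z))|_\circ\le2mc_0n_t^2$. Lemma \ref{lem:work}, applied to the sequence that attains $\mathcal E_B(z)$, then gives
\[
o_T(z)\le\mathcal E_B(z)+2mc_0\sum_tn_t^2 .
\]
Finally, $f_t(x_t)\le f_t(\bar x_t)+1$ in repay rounds. Combining these facts with \eqref{eq:P}, \eqref{eq:ups} and \eqref{eq:total},
\[
\Reg_T(z)\le U+\frac{5\mu_0R^2}{2}+C_1\mathcal E_B(z)-\Big(\frac\mu{16}-2c_0(1+mC_1)\Big)\sum_tn_t^2 .
\]
The last bracket is nonnegative by \eqref{eq:c0}. The bound on the debt is part of Theorem \ref{thm:concave}.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\begin{proof}
\emph{Parameters.} For signed DBC put $\epsilon=0$ and $\zeta=1/100$. For absolute DBC put $\zeta=\epsilon/100$. Let
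\[
h=\Big\lceil\frac{784V^2}{B^2}\Big\rceil\le\frac{785V^2}{B^2},\qquad k_0=\frac1{40}\sqrt{\frac{\zeta T}{V}} .
\]
If $c$ is small enough, then $B\le V\le cB^{4/5}T^{1/5}$ implies $h\le k_0$ and $B/T\le\zeta$. Let $k\le k_0$ be a positive multiple of $h$, to be chosen at the end. Set
\[
n=\Big\lfloor\frac{T}{2k}\Big\rfloor\ge\frac{T}{4k},\qquad \delta=\frac{B}{2(1-\eta)n}\le\frac{4kB}{T}.
\]
Since $V\ge B$, we have $\delta\le\sqrt{\zeta B/T}\le\zeta$ and $k\delta^2\le\sqrt{B/T}\le1$.

\emph{The tasks.} Take orthonormal vectors $\be_0,\dots,\be_k$ and independent uniform signs $\chi_1,\dots,\chi_k$. Let $\theta^*=\be_0+\delta\sum_j\chi_j\be_j$, which has norm at most $\sqrt2$. Split the first $2nk$ rounds into $k$ blocks of length $2n$, and group the blocks into $k/h$ epochs of $h$ consecutive blocks. Any leftover rounds join the last epoch.

The sign $\chi_j$ is revealed at the start of the second half of block $j$. Let $\mathcal F_t$ be generated by the signs revealed by round $t$ and by the learner's randomness, and let $\bar\theta_t=\E[\theta^*\mid\mathcal F_t]$. Put $u_t=-\chi_jB/(2n)$ in the second half of block $j$, and $u_t=0$ in all other rounds. For $t$ in an epoch $I$, define
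\[
S_I=\sum_{s\in I}u_s,\qquad \pi_t=\zeta\,\Pr(S_I>0\mid\mathcal F_t).
\]
For $t$ in block $j$, with $j=k$ for leftover rounds, the task is
\[
a_t=\be_j+\alpha_t\be_0,\qquad c_t=\bar\theta_t+\frac{\pi_t}{1-\eta}\,a_t,
\]
where $\alpha_t\in[-1,2]$ is the smallest solution in that interval of
\[
\alpha+\langle\be_j,\bar\theta_t\rangle+\frac{\eta\pi_t}{1-\eta}(1+\alpha^2)=\epsilon+u_t .
\]
A solution exists by continuity. Indeed, the right side lies in $[-\zeta,1+\zeta]$, while the left side is at most $-1+3\zeta$ at $\alpha=-1$ and at least $2-\zeta$ at $\alpha=2$. The task, and hence the learner's model $x_t$, is $\mathcal F_t$-measurable.

For quadratic tasks $\Alg_t(\theta,0)=(1-\eta)\theta+\eta c_t$. The reference model $x_t^0=\Alg_t(\bar\theta_t,0)$ therefore satisfies $a_t^\top x_t^0=\epsilon+u_t$ and $c_t-x_t^0=\pi_ta_t$. It follows that, for every $x$,
\begin{equation}\label{eq:expand}
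f_t(x)-f_t(x_t^0)=-\pi_t\,a_t^\top(x-x_t^0)+\tfrac12\|x-x_t^0\|^2 .
\end{equation}

\emph{The assumptions hold.} We have $1\le\|a_t\|^2\le5$, $\|c_t\|\le2$, and $|a_t^\top c_t|\le\epsilon+6\zeta$. For signed DBC, the pair $(0,\nu/\eta)$ gives $\nu g_t\le3\zeta-1\le-\frac12$. For absolute DBC, the pair $(0,0)$ gives $g_t\le-\epsilon/4$. All the models involved lie in a ball of absolute radius, and $\rho=0$.

\emph{The comparator.} Its model is $x_t^*=x_t^0+(1-\eta)(\theta^*-\bar\theta_t)$. Thus $a_t^\top x_t^*-\epsilon$ equals $\chi_jB/(2n)$ in the first half of block $j$, $-\chi_jB/(2n)$ in the second half, and $0$ in leftover rounds. This is also the value of $g_t(x_t^*)$, because $a_t^\top x_t^*\ge\epsilon-\zeta>0$ in the absolute case. All partial sums lie in $[-B/2,B/2]$, so $\theta^*$ is $B$-fair.

At $x=x_t^*$, the linear term of \eqref{eq:expand} has conditional mean zero. Hence
\begin{equation}\label{eq:comp}
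\E\sum_t\big\{f_t(x_t^*)-f_t(x_t^0)\big\}\le\frac{Tk}{2}\Big(\frac{B}{2n}\Big)^2\le\frac{2k^3B^2}{T}\le\frac{\zeta kB^2}{800V}.
\end{equation}

\emph{The learner.} In both cases $g_t(x_t)\ge a_t^\top x_t-\epsilon$. Since $\pi_t\ge0$, Eq.\,\eqref{eq:expand} gives
\[
f_t(x_t)-f_t(x_t^0)\ge\pi_t\big(u_t-g_t(x_t)\big).
\]
The factor $u_t-g_t(x_t)$ is $\mathcal F_t$-measurable, so in expectation $\pi_t$ may be replaced by $\zeta\mathbf 1\{S_I>0\}$. Summing over an epoch,
\[
\E\sum_{t\in I}\big\{f_t(x_t)-f_t(x_t^0)\big\}\ge\zeta\,\E(S_I)_+-\zeta\,\E\Big(\sum_{t\in I}g_t(x_t)\Big)_+ .
\]
The variable $S_I$ is $B/2$ times a sum of $h$ independent signs. Such a sum has second moment $h$ and fourth moment at most $3h^2$, so by H\"older's inequality its mean absolute value is at least $\sqrt{h/3}$. By symmetry, $\E(S_I)_+\ge\frac B4\sqrt{h/3}\ge4V$.

Under the hypothesis of (a), the last expectation in the display is at most $2V$, since the sum over $I$ is bounded by the absolute debts at its two ends. Under the hypothesis of (b), the same bound holds if there is only one epoch. Adding up the epochs and subtracting \eqref{eq:comp},
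\[
\E\,\Reg_T(\theta^*)\ge\frac{2\zeta Vk}{h}-\frac{\zeta kB^2}{800V}\ge\frac{\zeta kB^2}{800V}.
\]
For (a), let $k$ be the largest multiple of $h$ not exceeding $k_0$, so that $k\ge k_0/2$. For (b), let $k=h$, which makes the right side at least $\zeta V/2$. Decreasing $c$ if necessary finishes the proof.
\end{proof}

\section{Proof of Proposition \ref{prop:dual}}\label{app:prop}

\begin{proof}
(a) Take $a_t=\be_0$ and $c_t=b_t\be_1$ with $b_t\in[-1,1]$. Then
\[
f_t(\Alg_t(\theta,\lambda))\ge\tfrac12(1-\eta)^2\big(\langle\theta,\be_1\rangle-b_t\big)^2 .
\]
Equality holds for the initializations in $[-1,1]\be_1$, and these are $0$-fair. The claim follows because predicting a sequence in $[-1,1]$ under the squared loss has minimax regret $\Omega(\log T)$ against the best constant \cite{abrt}. By Jensen's inequality, randomization does not help.

(b) Once tasks $1,\dots,t-1$ are fixed, the mean $\E\theta_t$ of the learner's next initialization is determined. Choose a unit vector $a_t$ orthogonal to this mean and to $a_1,\dots,a_{t-1}$, and let $c_t=a_t/\sqrt T$. Then
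\[
g_t(\Alg_t(\theta,0))=(1-\eta)\,a_t^\top\theta+\eta/\sqrt T,
\]
so $\E Q_T=\eta\sqrt T$. The initialization $\theta^*=-\frac{\eta}{(1-\eta)\sqrt T}\sum_ta_t$ has norm at most $1$ and makes every $g_t$ vanish.

In both parts, the repayment pairs of Appendix \ref{app:lower} verify Assumption \ref{a:repay}.
\end{proof}

\end{document}
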